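# Sample-dependent Curie–Weiss criticality in the Boolean SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica computations predict that the Sherrington–Kirkpatrick model with Boolean spins has a line of first-order transitions in a negative field, ending at a critical point. We ask what a single large sample does there. We prove that the pressure is everywhere differentiable in the field if and only if $\beta\le\beta_c$, where $24<\beta_c^2<56$, and that the region $\beta^2\le60$ contains exactly one critical point, which is quartic. At this point the disorder displaces the magnetization by order $N^{-1/6}$, while thermal fluctuations are Gaussian of order $N^{-1/3}$. However, a typical sample has a critical point of its own, at a distance of order $N^{-1/2}$. There its magnetization fluctuates on the scale $N^{-1/4}$ with the quartic law of the pure Curie–Weiss ferromagnet, and the limit is not random. For $\beta^2\le60$ we also estimate the finite-size corrections to the pressure. The proofs rest on an inequality of Griffiths–Hurst–Sherman type and on bounds for quenched cumulants of every order.

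---

The mean-field theory of spin glasses began when Sherrington and Kirkpatrick (SK) [1] coupled every pair of Ising spins by an independent Gaussian interaction. Guerra [2] and Talagrand [3] proved Parisi's formula for its pressure. Recently Lopatto [4] showed that the *replica symmetric* (RS) formula holds up to the de Almeida–Thouless line, and Kusuoka and Nakajima [5] obtained Gaussian overlap fluctuations inside that region.

Albanese and Alessandrelli [6] studied the model with spins in $\{0,1\}$. They stressed that it has an intrinsic magnetization, and their simulations showed no divergence of the susceptibility. Its limiting pressure is covered by the Parisi formulas of Panchenko [7] and H.-B. Chen [8], and its fixed-magnetization version was analysed with replicas in [9]. The closest work to ours is by Russo [10]. Solving the RS equations numerically, he found a first-order line with an endpoint, located at $\beta\approx6.4$, $H\approx-0.5$ in the units below.

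These descriptions of the limit leave open whether an individual sample is ever critical. In the pure Curie–Weiss model the critical magnetization has a quartic law on the scale $N^{-1/4}$ [11]. An independent random field replaces this by a frozen displacement of order $N^{-1/6}$ [12], and effective random fields are expected at the endpoints of glassy systems [13]. Physicists have also proposed measuring each disordered sample from its own pseudo-critical point [14]. For the Ising SK model with an added ferromagnetic coupling, where spin-flip symmetry is available, rigorous results are in [15]. We know of none on the Boolean endpoint.

We first prove that the endpoint exists and is non-degenerate. We then control every field derivative of the equation of state of a sample. This yields both the random-field behaviour and the pure Curie–Weiss behaviour, together with the finite-size corrections. All proofs are in the Supplementary Material.

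As in [6], the Hamiltonian is
$$
\mathcal H_N(\boldsymbol s)=-\frac1{2\sqrt N}\sum_{i,j=1}^NJ_{ij}s_is_j-H\sum_{i=1}^Ns_i,\qquad \boldsymbol s\in\{0,1\}^N,\tag{1}
$$
with i.i.d. standard Gaussian $J_{ij}$. Let $Z_N$ be the partition function at inverse temperature $\beta>0$ and $\langle\cdot\rangle$ the Gibbs average at fixed couplings. The quenched pressure is $A_N=N^{-1}\mathbb E\log Z_N$, with limit $A$. The overlap, the magnetization and the complete overlap are
$$
q_{ab}=\frac1N\sum_is_i^{(a)}s_i^{(b)},\qquad M_a=q_{aa},\qquad Q_{ab}=4(q_{ab}-q_{aa})+1 .
$$
We write $M=M_1$, $c=\beta^2/4$ and $h=\beta H$. The letter $z$ denotes an independent standard Gaussian.

The process $X(\boldsymbol s)=\sqrt{c/N}\sum_{i,j}J_{ij}s_is_j$ has covariance $cNq_{12}^2$. Following [8], we subtract half its variance and define
$$
P_N(\mu)=\frac1N\log\sum_{\boldsymbol s}\exp\Big(X(\boldsymbol s)-\frac c2NM^2+\mu NM\Big).
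$$
For Boolean spins the subtracted term is a Curie–Weiss interaction, so exactly
$$
Z_N=\sqrt{\frac N{2\pi c}}\int e^{N\Phi_N(\mu)}\,d\mu,\qquad \Phi_N(\mu)=P_N(\mu)-\frac{(\mu-h)^2}{2c}.\tag{2}
$$
The RS counterparts are
$$
\Psi(\mu,w)=\mathbb E\log\big(1+e^{\mu-w+\sqrt{2w}\,z}\big),\qquad F=\Psi+\frac{w^2}{2c},
$$
$$
P(\mu)=\min_{w\ge0}F(\mu,w),\qquad \Phi(\mu)=P(\mu)-\frac{(\mu-h)^2}{2c}.
$$

**Theorem 1.** *There is $\beta_c$, with $24<\beta_c^2<56$, such that $H\mapsto A(\beta,H)$ is differentiable on all of $\mathbb R$ if and only if $\beta\le\beta_c$. For $\beta^2\le60$, the function $\Phi$ is analytic and $A=\max\Phi$. In this range the maximizer is unique and has $\Phi''<0$, with the following exceptions.*

- *Coexistence: for each $\beta\in(\beta_c,\sqrt{60}]$ there is exactly one field $H_*(\beta)$ with two maximizers. It is negative, and both maximizers have $\Phi''<0$.*
- *Criticality: at $\beta_c$ there is exactly one field $H_c$ whose unique maximizer $\mu_c$ is degenerate. It is negative, and $\Phi''(\mu_c)=\Phi'''(\mu_c)=0>\Phi''''(\mu_c)$.*

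To describe a Gibbs measure, we need the variation of the exponent in (2) up to $o(1)$. The main estimate says that the disorder enters it as a smooth perturbation.

**Theorem 2.** *Let $\beta^2\le60$ and $\Xi(\mu)=N(P_N(\mu)-P(\mu))$. For each $k\ge0$, the mean of $\Xi^{(k)}$ and every moment of $N^{-1/2}\Xi^{(k)}$ are bounded in $N$, locally uniformly in $(\beta,\mu)$. At fixed $(\beta,\mu)$, the vector $N^{-1/2}(\Xi',\dots,\Xi^{(k)})$ converges in law to a centred Gaussian vector.*

Let $w(\mu)$ be the minimizer of $F$. At the critical point put
$$
M_c=P'(\mu_c),\qquad q_c=\frac{w(\mu_c)}c,\qquad \kappa_c=w'(\mu_c),\qquad b=-\frac{c^4}6P''''(\mu_c)>0 .
$$

**Theorem 3.** *(a) At $(\beta_c,H_c)$ there is a centred Gaussian $G$ of positive variance such that*
$$
N^{1/6}\big(\langle M\rangle-M_c\big)\longrightarrow(G/b)^{1/3}\quad\text{in law}.\tag{3}
$$
*Moreover, in probability, the Gibbs law of*
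$$
\sqrt{3bN}\;\big|\langle M\rangle-M_c\big|\;\big(M-\langle M\rangle\big)\tag{4}
$$
*converges with all its moments to the standard Gaussian law.*

*(b) There are functions $(\beta_J,H_J)$ of the couplings such that $\sqrt N(\beta_J-\beta_c,H_J-H_c)$ converges in law to a centred Gaussian vector, whose first component has positive variance. At $(\beta_J,H_J)$,*
$$
\Big\langle e^{\zeta N^{1/4}(M-M_c)}\Big\rangle\longrightarrow\frac{\int e^{\zeta x-bx^4/4}\,dx}{\int e^{-bx^4/4}\,dx}\tag{5}
$$
*in probability, locally uniformly in $\zeta\in\mathbb C$.*

*(c) One has $0<\kappa_c<1$. In both cases, in probability under $\mathbb E\langle\cdot\rangle$,*
$$
q_{12}-q_c=\frac{\kappa_c}2\,(M_1+M_2-2M_c)+o(N^{-1/4}).
$$

Thus the thermal susceptibility $N(\langle M^2\rangle-\langle M\rangle^2)$ grows like $N^{1/3}$ at $(\beta_c,H_c)$, with a random prefactor. At $(\beta_J,H_J)$ it grows like $N^{1/2}$, with a deterministic one. By (c), the complete overlap $Q_{12}$ inherits the displacement (3), multiplied by $-4(1-\kappa_c)\neq0$.

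The sample even recovers a local Lee–Yang property. By (5) and Hurwitz's theorem, the zeros of $\zeta\mapsto Z_N(\beta_J,H_J+\zeta N^{-3/4}/\beta_J)$ converge locally, in probability, to the zeros of the right side of (5). These are purely imaginary [16].

**Theorem 4.** *Let $\beta^2\le60$. On the coexistence line, $\sqrt N(A_N-A)$ lies between two positive constants for large $N$. At the critical point,*
$$
N^{2/3}(A_N-A)\longrightarrow\tfrac34\,b^{-1/3}\,\mathbb E|G|^{4/3}>0 .
$$
*At every other point, $N(A_N-A)$ has a finite limit.*

## Discussions

The couplings in (1) are centred, but the variance of the energy grows with the number of active bits. This acts as a ferromagnetic attraction. Near the endpoint, the leading effect of the remaining disorder is to move the critical point. The field must be tuned to within $N^{-3/4}$, whereas the displacement is of order $N^{-1/2}$. This is why a typical sample is not critical at $(\beta_c,H_c)$.

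For $\beta^2\le60$ all singular points have $H<0$, so none is met by cooling at zero field. This is consistent with the smooth curves in [6]. On the other hand, Theorem 4 shows that the identity $A=\sup_NA_N$, stated in Eq. (6) of [6], does not hold in general. It also fails at $H=0$: since $\partial_cA_N=\frac12\mathbb E\langle M^2-q_{12}^2\rangle$, one finds $A_N-A=\beta^2/(128N)+o(\beta^2)$ as $\beta\to0$ at fixed $N$.

Beyond $\beta^2=60$ we prove only that a first-order transition exists. Its uniqueness and its finite-size behaviour in the glassy phase are not addressed.

## Supplementary Material

### A. The self-consistency equation

Let $p(x)=(1+e^{-x})^{-1}$, $u=p'=p(1-p)$ and $\rho(w,x)=\mathbb Eu(x+\sqrt{2w}\,z)$. Primes on $\rho$ are $x$-derivatives. As a convolution of even log-concave functions, $\rho$ is even and log-concave in $x$.

Given $(\mu,w)$, put $\lambda=\mu-w$. Unless stated otherwise, $p$ is evaluated at $\lambda+\sqrt{2w}\,z$ and $\rho$ at $(w,\lambda)$. Set
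$$
\bar M=\mathbb Ep,\qquad\bar q=\mathbb Ep^2,\qquad a_j=c\rho^{(j)},\qquad\text{so that }\rho=\bar M-\bar q .
$$
We have $\partial_w\Psi=(\partial_\mu^2-\partial_\mu)\Psi$ and $\partial_\mu^2\Psi=\rho$. Hence $\partial_wF=w/c-\bar q$. Since $\mathbb Eu^2\le\rho/4$,
$$
c\,\partial_w^2F=1+a_0-2a_1+a_2=1-2c\,\mathbb E[p^2(1-p)(1-3p)]\ge1-a_0/2.\tag{S1}
$$

Call $(c,\mu,w)$ *admissible* if $w=c\bar q$ and $a_0<2$. Near such a triple the solutions of $w=c\bar q$ form an analytic branch, and we write $P$ for the value of $F$ on it. Then $P'=\bar M$, and
$$
\kappa:=\frac{dw}{d\mu}=\frac{a_0-a_1}{1+a_0-2a_1+a_2}>0,\qquad a_0-a_1=2c\,\mathbb E[p^2(1-p)],
$$
$$
cP''=a_0-\kappa(a_0-a_1)=\min_{k\in\mathbb R}\big\{k^2+c(1-k+k\partial_x)^2\rho\big\}.\tag{S2}
$$
The minimum is attained at $k=\kappa$.

Bessel's inequality for the first three Hermite coefficients of $p$ gives $\bar q\ge\bar M^2+2w\rho^2+2w^2\rho'^2$. At any solution of $w=c\bar q$ this becomes
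$$
c\ge2a_0+2a_0^2+w(1+2a_1^2)+\frac{a_0^2}w\ge2a_0\Big(1+a_0+\sqrt{1+2a_1^2}\Big).\tag{S3}
$$
So for $c<16$ every solution is admissible. By (S1) it is then unique and minimizes $F$, and $P$ is analytic in $(c,\mu)$.

**Lemma 1.** *(i) If $c\le15$ and $cP''\ge1$, then $\lambda<0$, $a_2\ge0$ and $c>6$.*

*(ii) If $c\le15$ and $a_2\ge0$, then $\kappa<1$.*

*(iii) For every $c\ge14$ there is an admissible triple with $cP''>1$.*

*Proof.* (i) By (S2),
$$
(1-k)^2(a_0-1)+2k(1-k)(a_1-1)+k^2a_2\ge0\quad\text{for all }k.
$$
Thus $a_0\ge1$, $a_2\ge0$ and $(1-a_1)^2\le(a_0-1)a_2\le a_1^2$, the last step by log-concavity. Hence $a_1\ge1/2$, which forces $\lambda<0$. Now (S3) gives $c>6$.

(ii) Otherwise $a_1\ge1+a_2$. We have $u'=u(1-2p)$ and $u(1-2p)^2=(u+2u'')/3$. By Cauchy–Schwarz,
$$
3+6a_2\le3a_1^2\le a_0(a_0+2a_2)\le a_0^2+4a_2 .
$$
So $a_0\ge\sqrt3$ and $a_1\ge1$, and (S3) gives $c\ge12+2\sqrt3>15$.

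(iii) For $0<w\le1/6$ choose the unique $\mu$ with $w=c\bar q$, and put $\delta=a_0-a_1$. Since $\mathbb Ep^3\ge\bar q^2/\bar M$, we have $\delta\le2wa_0/(a_0+w)\le1/3$. By (S1) and (S2),
$$
cP''\ge a_0-\frac{\delta^2}{1-\delta}\ge a_0-\frac16 .
$$
Also $a_0\le\sqrt{cw}\to0$ as $w\to0$. If $a_0$ ever exceeds $7/6$, continuity gives a point with $7/6<a_0<2$, and we are done.

Otherwise take $w=1/6$. Then $\delta\le7/24$, so $\delta^2/(1-\delta)\le49/408<1/8$. Herbst's argument [17] gives $\mathbb Ee^{2f(z)}\le e^{L^2}(\mathbb Ee^{f(z)})^2$ for $L$-Lipschitz $f$. Applied to $\log p$, it yields $\bar q\le e^{2w}\bar M^2$. Therefore
$$
a_0=c\bar M-w\ge\sqrt{7/3}\,e^{-1/6}-1/6>9/8,
$$
and $cP''>1$. ∎

### B. The shape of the isotherms

For ferromagnets, the shape of the isotherms is controlled by the Griffiths–Hurst–Sherman inequality [18]. The next lemma is our substitute. For $\theta\ge0$ let $T_k=(\theta+\partial_x)^k\rho'$.

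**Lemma 2.** *The following hold for $w\ge0$ and $x<0$.*

*(i) The ratios $\rho'/\rho$ and $\rho''/\rho$ decrease in $x$.*

*(ii) If $\rho''=0$, then $\rho'''<0$ and $\rho''''<0$.*

*(iii) If $\theta>0$, $\rho''\ge0$ and $T_3=0$, then $T_3'<0$ and $T_3''<0$.*

*Proof.* Each $T_k$ solves $\partial_wT=T''$. As $x\to-\infty$, $T_k$ and its $x$-derivatives are asymptotic to $(1+\theta)^ke^{x+w}$, locally uniformly in $w$. Put $g_k=T_k'/T_k$ and $r_k=T_k''/T_k$. We prove two statements by induction.

- $(\mathrm Z_k)$, for $k\le3$: $T_k$ has a smallest zero $\xi_k(w)\le0$, continuous in $w$. There $T_k'<0$ and, if $k\ge1$, $T_k''<0$.
- $(\mathrm M_k)$, for $k\le2$: $r_k'<0$ and $g_k'<0$ on $x<\xi_k$.

Statement $(\mathrm Z_0)$ holds with $\xi_0=0$, because $u'$ is odd and positive on the negative axis, and $u''(0)<0$.

*$(\mathrm Z_k)$ implies $(\mathrm M_k)$.* First take $w=0$ and use the variable $y=1-2p(x)\in(0,1)$. For a function $\tau(y)$ we have $\partial_x(u\tau)=u\mathcal D\tau$, where $\mathcal D=y-\frac12(1-y^2)\partial_y$. So $T_k=u\tau_k$ with $\tau_k=(\theta+\mathcal D)^ky$, and
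$$
r_k'=-\frac{2uW_k}{\tau_k^2},\qquad W_k=\tau_k\,\partial_y\mathcal D^2\tau_k-(\mathcal D^2\tau_k)\,\partial_y\tau_k .
$$
With $d=3y^2-1$, direct expansion gives $\tau_2=\theta^2y+\theta d+3y^3-2y$ and
$$
\begin{aligned}
W_0&=6y^3,\\
W_1&=y\big(6\theta^2y^2+9\theta yd+\tfrac52d^2+2\big),\\
W_2&=6\tau_2(\theta y+d)^2+\tfrac32(1-y^2)\big[(15y^4+1)\theta+2y(9y^4-3y^2+4)\big].
\end{aligned}
$$
Each $W_k$ is positive on $x<\xi_k$. For $W_1$ with $-1<d<0$, the bracket is at least $2-\frac78d^2$. For $W_2$ we use $\tau_2>0$.

For $w>0$, the function $f=r_k'$ solves
$$
\partial_wf=f''+2g_kf'+2g_k'f\qquad\text{on }x<\xi_k(w).
$$
As $x\to-\infty$, both $f$ and $g_k'$ tend to $0$. As $x\uparrow\xi_k$, we have $g_k'\to-\infty$. So $g_k'$ is bounded above when $w$ is bounded.

At the right boundary, $f\to0$ if $k=0$, because $r_0$ is smooth and even. If $k\ge1$, then $T_k^2f\to-T_k'T_k''<0$ there. The weak and strong maximum principles give $f<0$. Finally,
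$$
T_k^2g_k'=\int_{-\infty}^xT_k^2f<0 .
$$

*$(\mathrm Z_k)$ and $(\mathrm M_k)$ imply $(\mathrm Z_{k+1})$.* On $x<\xi_k$, the function $g_k$ decreases from $1$ to $-\infty$. Hence $T_{k+1}=(\theta+g_k)T_k$ has exactly one zero there. At this zero,
$$
T_{k+1}'=g_k'T_k<0,\qquad T_{k+1}''=(\theta+\partial_x)(r_kT_k)=r_k'T_k<0 .
$$
Continuity follows from the implicit function theorem. This completes the induction.

Part (i) follows from $(\mathrm M_0)$ by the monotone form of l'Hôpital's rule. Part (ii) is $(\mathrm Z_1)$ with $\theta=0$. In (iii) we have $T_1(x)>0$, so $x<\xi_1$. On $x<\xi_1$ the ratio $T_3/T_1=\theta^2+2\theta g_1+r_1$ is strictly decreasing. Therefore $x=\xi_3$, and $(\mathrm Z_3)$ applies. ∎

**Lemma 3.** *There is $c_*\in(6,14)$ such that the set $\mathcal S_c=\{\mu:cP''\ge1\}$ is empty for $c<c_*$ and is a single point $\mu_c$ for $c=c_*$. At that point,*
$$
P'''=0,\qquad P''''<0,\qquad\partial_c(cP'')>0,\qquad0<\kappa<1 .
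$$
*For $c_*<c\le15$, it is a compact interval of positive length, with $cP''>1$ in its interior. For $c_*\le c\le15$, we have $\lambda<0$ on $\mathcal S_c$ and to its left.*

*Proof.* Fix $c\le15$ and let $\mathcal I_c=\{\mu:\lambda<0,\ \rho''\ge0\}$. By Lemma 1, it contains $\mathcal S_c$, and $0<\kappa<1$ on it. It is closed because $\rho''(w,0)<0$. At any of its points with $\rho''=0$, Lemma 2(ii) gives
$$
\frac{d\rho''}{d\mu}=(1-\kappa)\rho'''+\kappa\rho''''<0 .
$$
So $\mathcal I_c$ contains a left neighbourhood of each of its points, and is a left half-line.

Fix $\mu\in\mathcal I_c$, freeze $\kappa$, and put $\theta=(1-\kappa)/\kappa$. On $\Psi$, the operator $D=\partial_\mu+\kappa\partial_w$ acts as $\kappa\,\partial_\mu(\theta+\partial_\mu)$. The difference $F(\mu+\varepsilon,w+\kappa\varepsilon)-P(\mu+\varepsilon)$ is non-negative and $O(\varepsilon^4)$. Hence
$$
P'''=D^3F=\kappa^3T_3,\qquad P''''\le D^4F=\kappa^4(\theta T_3'+T_3'').
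$$
By Lemma 2(iii), every stationary point of $P''$ in $\mathcal I_c$ is a non-degenerate maximum. There is therefore at most one.

Next suppose that $cP''=1$ and $P'''=0$. Vary $\lambda$ at fixed $w$, with $c=w/\bar q$, so that $dc/d\lambda<0$. By (S2), the derivative of $cP''$ along this curve is
$$
w\,\partial_\lambda(B/\bar q),\qquad B=(1-\kappa+\kappa\partial_x)^2\rho,
$$
with $\kappa$ frozen. At our point $cB=1-\kappa^2>0$, and $B/\rho$ decreases by Lemma 2(i). Since $u(x)=e^{-x}p(x)^2$, the ratio $\rho/\bar q$ is the mean of $e^{-x}$ in an exponential family with statistic $x$ and parameter $\lambda/2w$. Its derivative is thus negative. So $cP''$ has negative derivative along the curve, and $P'''=0$ gives $\partial_c(cP'')>0$.

Finally, $P''\le\rho\to0$ as $|\mu|\to\infty$, so $\Lambda(c)=\max_\mu cP''$ is continuous. Lemma 1 gives $\Lambda<1$ on $(0,6]$ and $\Lambda>1$ on $[14,15]$. We have shown that $\Lambda'>0$ wherever $\Lambda=1$. Hence $\Lambda=1$ at exactly one value $c_*$, and all the assertions follow. ∎

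### C. Overlap concentration and proof of Theorem 1

We adapt the two-replica method of Guerra and Talagrand [2, 3]. Constants are uniform over compact sets of admissible triples and over $t\in[0,1]$. Consider the exponent
$$
\sqrt t\,X(\boldsymbol s)-\frac{tc}2NM^2+\sum_i\Big(\sqrt{2w(1-t)}\,z_i-w(1-t)+\mu\Big)s_i .\tag{S4}
$$
Let $Z_t$ be its partition function and $\nu=\mathbb E\langle\cdot\rangle_t$. Put $\Delta(t)=\Psi+tc\bar q^2/2-N^{-1}\mathbb E\log Z_t$. Since half the variance is subtracted, Gaussian integration by parts produces no self-overlap terms, and
$$
\Delta(0)=0,\qquad\Delta'(t)=\frac c2\,\nu\big((q_{12}-\bar q)^2\big),\qquad\Delta(1)=P-\mathbb EP_N .\tag{S5}
$$

**Lemma 4.** *For admissible triples, $\mathbb EP_N\to P$. For each $\varepsilon>0$ there is $C$ such that $\nu(|q_{12}-\bar q|>\varepsilon)\le Ce^{-N/C}$.*

*Proof.* Let $Z_t^{(2)}(r)$ be the partition function of two replicas constrained to $q_{12}=r$. Put $r_0=\min(r,\bar q)$, $d=r-r_0$, and
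$$
\mathsf Q_0=\begin{pmatrix}\bar q&r_0\\r_0&\bar q\end{pmatrix},\qquad\mathsf Q_1=\mathsf Q_0+d\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$
At each site take independent Gaussian fields with covariances $2tc\,\mathsf Q_0$ and $2tc(\mathsf Q_1-\mathsf Q_0)$, and let $\mathbb E'$ average the second family. In the functional $\frac2N\mathbb E\log\mathbb E'(\cdot)^{1/2}$, interpolate from these fields to $\sqrt t\,(X(\boldsymbol s^{(1)})+X(\boldsymbol s^{(2)}))$, always subtracting half the variance.

Let $\mathsf R$ be the $2\times2$ overlap matrix between two copies of the pair. The derivative along the interpolation is $tc/4$ times a sum, over $l=0,1$, of averages of $\|\mathsf Q_l\|^2-\|\mathsf R-\mathsf Q_l\|^2$, in Frobenius norm. It is thus at most $tc(\bar q^2+r^2)$. The cross terms of the half-variances are $tcNr^2$ for $X$ and $2tcNr^2$ for the fields. Releasing the constraint with a multiplier $x$, we obtain
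$$
\frac1N\mathbb E\log Z_t^{(2)}(r)\le tc\bar q^2-xr+2\,\mathbb E\log\mathbb E'\big(1+e^{\eta_1}+e^{\eta_2}+e^{\eta_1+\eta_2+x}\big)^{1/2}.
$$
Here $\eta_j=\lambda+y_j+\sqrt{2tcd}\,z'-tcd$, and $\mathbb E'$ averages $z'$. The centred Gaussians $y_1,y_2$ have variance $2w$ and covariance $2c(tr_0+(1-t)\bar q)$.

At $x=0$ the right side equals $2\Psi+tc\bar q^2$. Its second derivative in $x$ is at most $1/4$. We claim that its first derivative at $0$ has modulus at least $(1-a_0/2)|r-\bar q|$.

If $r\le\bar q$, this derivative is $\mathbb E[p(\eta_1)p(\eta_2)]-r$. The expectation equals $\bar q$ at $r=\bar q$, and its $r$-derivative is at most $2c\,\mathbb Eu^2\le a_0/2$. This proves the claim in this case.

If $r>\bar q$, then $\eta_1=\eta_2$ is the value at time $2tcd$ of a Brownian motion $\eta$ with drift $-1/2$, started at $\lambda+y_1$. The derivative is $\tilde{\mathbb E}p(\eta)^2-r$, where the path is tilted by the normalized martingale $1+e^\eta$. By Girsanov's theorem and Itô's formula, $p(\eta)$ is then a martingale with diffusion coefficient $u(\eta)$. Hence $\tilde{\mathbb E}u(\eta)$ decreases in time, and $\tilde{\mathbb E}p(\eta)^2$ grows at rate $\tilde{\mathbb E}u(\eta)^2\le\rho/4$. So $\tilde{\mathbb E}p(\eta)^2\le\bar q+a_0d/2$, as required.

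Optimizing over $x$ gains $\alpha(r-\bar q)^2$, where $\alpha=2(1-a_0/2)^2$. By Gaussian concentration, outside an event of probability $Ce^{-N/C}$,
$$
\langle\mathbf 1_{q_{12}=r}\rangle_t\le\exp N\big[2\Delta(t)+\varepsilon-\alpha(r-\bar q)^2\big]\quad\text{for all }r .
$$
Since $\varepsilon$ is arbitrary, $\alpha\,\nu((q_{12}-\bar q)^2)\le2\Delta(t)+o(1)$. Gronwall's inequality and (S5) give $\Delta\to0$ uniformly. The last display then gives the tail bound. ∎

*Proof of Theorem 1.* Put $\beta_c=2\sqrt{c_*}$. The limit $\tilde P=\lim\mathbb EP_N$ exists for all $c$ and $\mu$ [8, Theorem 1.1]. The function $P_N$ is $1$-Lipschitz and concentrates. So (2) gives
$$
A=\max_\mu\Big\{\tilde P(\mu)-\frac{(\mu-h)^2}{2c}\Big\}.
$$
This is differentiable at $h$ exactly when the maximizer is unique.

For $c\le15$, Lemma 4 gives $\tilde P=P$. By Lemma 3, $\Phi$ is strictly concave for $c\le c_*$, and $\Phi''$ vanishes only at $(c_*,\mu_c)$. For $c_*<c\le15$, no maximizer lies in $\mathcal S_c$, and $\Phi''<0$ on the two complementary half-lines. The difference between the suprema over the right and left half-lines increases strictly with $h$, from $-\infty$ to $+\infty$. It therefore vanishes at exactly one field. At a stationary point of $\Phi$ we have $h=\lambda-a_0$, so $H_c$ and $H_*$ are negative.

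For $c>15$, Lemmas 1(iii) and 4 give a point with $c\tilde P''>1$, which is never a maximizer. The maximizers lie to its left as $h\to-\infty$ and to its right as $h\to+\infty$. By upper semicontinuity, some $h$ has maximizers on both sides. ∎

### D. Cumulants and proof of Theorem 2

We push the cavity method [3] to all orders. We then find the required cancellations at $t=0$ and carry them to $t=1$ by analyticity.

For a set $e$ of one or two replica labels, let $\epsilon_e=\prod_{a\in e}s_N^{(a)}$ and $m_e=\mathbb Ep^{|e|}$. Put
$$
x_{\{a,b\}}=q_{ab}-\bar q,\qquad x_{\{a\}}=M_a-\bar M,\qquad x_e^-=x_e-\epsilon_e/N .
$$
If an array $U$ on pairs is invariant under permutations of the labels above $n$, define
$$
{\sum}^*U=\sum_{a<b\le n}U_{ab}-n\sum_{a\le n}U_{a,n+1}+\frac{n(n+1)}2U_{n+1,n+2}.
$$
This is the value at $\ell=0$ of the polynomial $\ell\mapsto\sum_{a<b\le\ell}U_{ab}$.

**Lemma 5.** *For admissible triples, $\nu(|x_e|^d)\le C_dN^{-d/2}$ for every $d$. For every polynomial $f$ in the $x_e$, the average $\nu(f)$ has a uniform asymptotic expansion to all orders in $1/N$. Its coefficients are analytic in $t\in[0,1]$ and continuous in the triple.*

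*Proof. The cavity identity.* Interpolate the Gaussian field acting on $s_N$ so that its covariance between replicas $a\ne b$ is
$$
2w+2vtc\Big(x_{ab}^-+\frac1{2N}\Big),\qquad v\in[0,1],
$$
again subtracting half the variance. Call the resulting average $\nu_v$, so that $\nu_1=\nu$. Under $\nu_0$ the last spins are independent of the rest, and a product of $j$ of them from distinct replicas has mean $\mathbb Ep^j$. Integration by parts gives
$$
\frac d{dv}\nu_v(f)=2tc\,{\sum_{e'}}^*\nu_v\Big(f\,\epsilon_{e'}\Big(x_{e'}^-+\frac1{2N}\Big)\Big).\tag{S6}
$$
In particular, $\nu_v(f)\le C\nu(f)$ for $f\ge0$.

Give weight $1$ to each $x_e$ and $x_e^-$, weight $2$ to $1/N$, and weight $0$ to the last spins. Let $f$ be a monomial of degree $d-1$ in the $x_e$. By symmetry among sites, $\nu(x_ef)=\nu((\epsilon_e-m_e)f)$. Substitute $x=x^-+\epsilon/N$ and expand at $v=0$. The term of weight $d-1$ has mean zero. Converting the terms of weight $d$ back to $\nu$, we get
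$$
\nu(x_ef)-2tc\,{\sum_{e'}}^*\gamma_{ee'}\,\nu(x_{e'}f)=\frac1N\sum_{e'}\gamma_{ee'}\,\nu(\partial_{e'}f)+\mathcal R,\tag{S7}
$$
where $\gamma_{ee'}=\mathbb Ep^{|e\cup e'|}-m_em_{e'}$. The last sum includes singletons. The remainder $\mathcal R$ is a bounded combination of $\nu_v$-averages of monomials of weight greater than $d$.

*Invertibility.* Let $f$ involve the first $n$ replicas. The operator $(\Gamma U)_e=\sum^*_{e'}\gamma_{ee'}U_{e'}$ acts on the finite-dimensional space of arrays on pairs that are invariant above $n$. Write $\gamma_j=\mathbb Ep^j-\bar q^2$. With $\ell$ replicas,
$$
(\Gamma U)_{ab}=(\gamma_2-2\gamma_3+\gamma_4)U_{ab}+(\gamma_3-\gamma_4)\Big(\sum_{j\ne a}U_{aj}+\sum_{j\ne b}U_{bj}\Big)+\gamma_4\sum_{i<j}U_{ij}.
$$
So $\Gamma$ is triangular for the following nested subspaces: constants, arrays of the form $V_a+V_b$, and all arrays. At $\ell=0$ its eigenvalues are
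$$
\gamma_2-4\gamma_3+3\gamma_4=\mathbb E[p^2(1-p)(1-3p)],\qquad\gamma_2-2\gamma_3+\gamma_4=\mathbb Eu^2 .
$$
Both are at most $\rho/4<1/(2c)$. Hence $(1-2tc\Gamma)^{-1}$ is bounded and analytic on $t\in[0,1]$. This solves (S7) for pairs $e$, and then for singletons.

*Moments.* Take $d$ even and $f=x_{12}^{d-1}$, and put $\sigma=\nu(x_{12}^d)^{1/d}$. Each term of $\mathcal R$ has a factor $1/N$ or at least $d+1$ overlap factors. By Hölder's inequality,
$$
\sigma^d\le C\nu(|x_{12}|^{d+1})+CN^{-1}(\sigma+N^{-1/2})^{d-2}.
$$
Lemma 4 bounds the first term by $\sigma^d/2+Ce^{-N/C}$. Thus $\sigma\le CN^{-1/2}$.

For $\sigma_1=\nu(x_{\{1\}}^d)^{1/d}$, a single application of (S6) now gives
$$
\sigma_1^d\le CN^{-1/2}(\sigma_1+N^{-1/2})^{d-1}.
$$
Thus $\sigma_1\le CN^{-1/2}$ too. Every monomial of weight $j$ therefore has $\nu_v$-average $O(N^{-j/2})$.

*Expansion.* Each application of (S6) raises the weight. So, to any prescribed accuracy, Taylor's formula at $v=0$ turns the $\nu$-average of a polynomial in $(\epsilon,x,1/N)$ into the $\nu_0$-average of a polynomial in $(x^-,1/N)$. The coefficients are polynomial in $t$. This operation sends a monomial $f(x)$ to $f(x^-)$ plus terms of higher weight, so it can be inverted weight by weight.

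Consequently, to any accuracy, $\mathcal R$ is the $\nu$-average of a polynomial in $(x,1/N)$ whose terms have weight greater than $d$. Solving (S7) expresses each moment of degree $d$ through such terms and through $N^{-1}$ times moments of degree $d-2$. Now iterate. Each step either raises the weight, or preserves it and lowers the degree. After finitely many steps, only powers of $1/N$ and negligible terms remain. ∎

*Proof of Theorem 2.* Let $K_k$ be the $k$-th Gibbs cumulant of $S=\sum_is_i$ for the exponent (S4). For later use also set
$$
L=\sum_i\big(\langle s_iS\rangle_t-\langle s_i\rangle_t\langle S\rangle_t\big)^2=N^3\big\langle q_{12}(M_1-M_3)(M_2-M_4)\big\rangle_t .
$$
Let $\mathcal F_N(t)$ be any joint cumulant over the disorder of variables from the list $L,K_1,K_2,\dots$, with repetitions allowed and means included. We claim that
$$
\mathcal F_N(t)=N\varphi(t)+O(1)\tag{S8}
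$$
for some $\varphi$ independent of $N$.

The quantity $\mathcal F_N$ is a power of $N$ times a polynomial in averages $\nu(f)$. So are its $t$-derivatives, because $\partial_t\nu(f)=cN\sum^*_e\nu(fx_e^2)$. By Lemma 5, all of them have uniform asymptotic expansions. In particular,
$$
\mathcal F_N(t)\sim\sum_{j\le j_0}\varphi_j(t)N^j
$$
with analytic $\varphi_j$. Integration in $t$ shows that the expansions of the derivatives are obtained by differentiating term by term. It therefore suffices to prove
$$
\mathcal F_N^{(n)}(0)=O(N)\quad\text{for every }n.\tag{S9}
$$
Indeed, for $j\ge2$ all derivatives of $\varphi_j$ then vanish at $0$, so $\varphi_j\equiv0$.

To prove (S9), give each coupling $(i,j)$ its own variance $t_{ij}$, and give the site fields a common variance $\omega$. Subtract half of each variance as before. The exponent (S4) corresponds to $t_{ij}=tc/N$ and $\omega=2w(1-t)$. By Gaussian integration by parts, $\mathcal F_N$ is smooth in these variances up to $t_{ij}=0$.

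Suppose that only the edges $e_1,\dots,e_n$ have non-zero variance. The Gibbs measure is then a product over the connected components, which carry independent disorder. The variables $K_k$ and $L$ are sums over components, and hence so is $\mathcal F_N$. For $n\ge1$, the derivative $\partial_{t_{e_1}}\cdots\partial_{t_{e_n}}\mathcal F_N$ at zero therefore vanishes unless these edges form a connected graph. In that case it is bounded independently of $N$, and so are its $\omega$-derivatives.

There are $O(N^{n+1})$ connected $n$-tuples of edges, and the chain rule gives each a factor $(c/N)^n$. Terms without edge derivatives are sums over $N$ sites. This proves (S9), and hence (S8).

At $t=1$ we have $K_k=NP_N^{(k)}$. By (S8), each $\mathbb EP_N^{(k)}$ with $k\ge1$ converges locally uniformly, at rate $1/N$. Since $\mathbb EP_N\to P$, the limit is $P^{(k)}$. For the variables $N^{-1/2}\Xi^{(k)}$, (S8) shows that covariances converge and all other cumulants tend to zero. This proves the theorem for $k\ge1$.

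For $k=0$, (S5) and Lemma 5 show that $\mathbb E\Xi$ converges. Gaussian concentration bounds the moments. ∎

### E. Proofs of Theorems 3 and 4

*Preliminaries.* Let $\Pi(d\mu)\propto e^{N\Phi_N(\mu)}d\mu$, and let $\langle\cdot\rangle_\mu$ be the Gibbs average associated with $P_N(\mu)$. The Gibbs measure of (1) is the mixture of the measures $\langle\cdot\rangle_\mu$ under $\Pi$. In their joint law,
$$
\mu=h+cM+\sqrt{c/N}\,z,\tag{S10}
$$
with $z$ independent of the spins. We may thus restrict all integrals to a fixed compact interval $I$ containing $[h-1,h+c+1]$, with exponentially small error.

Write $Y=\mathcal O(a_N)$ if every moment of $Y/a_N$ is bounded. At fixed $c$, Theorem 2 for $k=1,2$ gives
$$
S_N:=N^{-1/2}\sup_I|\Xi'|=\mathcal O(1).
$$
We also need uniformity in $c$. On the event $\max|J_{ij}|\le N$, our quantities are Lipschitz in the parameters, with constants polynomial in $N$. Apply Markov's inequality with a high moment on a polynomially fine grid. For any small $\varepsilon>0$, with probability tending to one,
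$$
|\Xi^{(k)}(c,\mu)|\le N^{1/2+\varepsilon}\qquad(0\le k\le4,\ \mu\in I,\ c\text{ near }c_*).\tag{S11}
$$

Finally, $g=N^{-1}\sum_{i,j}J_{ij}$ is a standard Gaussian. Integration by parts gives
$$
\mathbb E[g\,\Xi]=\sqrt{cN}\,\mathbb E\langle M^2\rangle_\mu=\sqrt{cN}\,\mathbb E\big[P_N'^2+P_N''/N\big].
$$
Differentiating in $\mu$ and using Theorem 2, we obtain
$$
N^{-1/2}\,\mathbb E[g\,\Xi^{(k)}]\longrightarrow\sqrt c\,(P'^2)^{(k)}.\tag{S12}
$$
At the critical point this limit is $2M_cc^{-1/2}$ for $k=1$ and $2c^{-3/2}$ for $k=2$. So both corresponding Gaussian limits have positive variance.

*Proof of Theorem 3(a).* Let $G_N=cN^{-1/2}\Xi'(\mu_c)$, and let $G$ be its limit in law. Define
$$
V_N(y)=N^{2/3}\big[\Phi_N(\mu_c+cN^{-1/6}y)-\Phi_N(\mu_c)\big].
$$
By Theorem 1 and (S11), the difference $V_N(y)-(G_Ny-by^4/4)$ tends to zero in probability, in $C^2$ on compact sets. On the rescaled interval $I$,
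$$
-CS_N|y|-Cy^4\le V_N(y)\le CS_N|y|-y^4/C.\tag{S13}
$$
Since $G\ne0$ almost surely, with probability tending to one $V_N$ has a unique maximizer $Y_N=(G_N/b)^{1/3}+o(1)$. There $V_N''=-3bY_N^2+o(1)$.

Under $\Pi$, the variable $y$ has density proportional to $e^{N^{1/3}V_N(y)}$. Laplace's method shows that $\sqrt{3b}\,|Y_N|\,N^{1/6}(y-Y_N)$ is asymptotically standard Gaussian, with all moments, in probability. By (S10),
$$
y=N^{1/6}(M-M_c)+N^{-1/3}z/\sqrt c .
$$
This gives (3) and (4). ∎

*Proof of Theorem 3(b).* Let $c_J$ be the root closest to $c_*$ of
$$
cP_N''(c,\mu_c)=1,\qquad\text{and put}\qquad h_J=\mu_c-c_JP_N'(c_J,\mu_c).
$$
Take the smaller root in a tie, and take $c_*$ if there is none. Set $\beta_J=2\sqrt{c_J}$ and $H_J=h_J/\beta_J$. Since $\partial_c(cP'')>0$, (S11) and the intermediate value theorem give a root within $CN^{-1/2+\varepsilon}$ of $c_*$, with probability tending to one.

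At these parameters,
$$
\Phi_N'(\mu_c)=\Phi_N''(\mu_c)=0,\qquad\Phi_N'''(\mu_c)=O(N^{-1/2+\varepsilon}),
$$
and $\Phi_N$ tends to the critical $\Phi$ in $C^4(I)$. Hence
$$
N\big[\Phi_N(\mu_c+c_JN^{-1/4}x)-\Phi_N(\mu_c)\big]\longrightarrow-bx^4/4
$$
locally uniformly. The left side is at most $C-x^4/C$ on the rescaled interval $I$. By (S10),
$$
x=N^{1/4}\big(M-P_N'(c_J,\mu_c)\big)+N^{-1/4}z/\sqrt{c_J},
$$
and $P_N'(c_J,\mu_c)=M_c+O(N^{-1/2+\varepsilon})$. Dominated convergence proves (5).

It remains to identify the displacement. The definition of $P_N$ gives $\partial_\beta^2P_N\ge-1/4$, so $\partial_\beta^2\Xi\ge-CN$. Comparing values at distance $N^{-1/4}$ and using (S11), we get $|\partial_\beta\Xi|\le CN^{3/4+\varepsilon}$.

The function $\Xi(c_J,\cdot)-\Xi(c_*,\cdot)$ is therefore $O(N^{1/4+2\varepsilon})$ on $I$, while its fourth derivative is $O(N^{1/2+\varepsilon})$. By the Landau–Kolmogorov inequality, its first two derivatives are $O(N^{3/8+2\varepsilon})=o(\sqrt N)$. The defining equations of $(c_J,h_J)$ now read
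$$
\begin{aligned}
\partial_c(cP'')\,(c_J-c_*)&=-c_*\Xi''/N+o(N^{-1/2}),\\
h_J-\beta_cH_c&=-\partial_c(cP')\,(c_J-c_*)-c_*\Xi'/N+o(N^{-1/2}),
\end{aligned}
$$
with all functions evaluated at $(c_*,\mu_c)$. Theorem 2 and (S12) finish the proof. ∎

*Proof of Theorem 3(c).* The bounds on $\kappa_c$ are in Lemma 3. Let $\boldsymbol m_a$ and $\mathsf C_a$ be the mean vector and covariance matrix of the spins under $\langle\cdot\rangle_{\mu_a}$. For independent replicas at fields $\mu_1$ and $\mu_2$,
$$
N^2\operatorname{Var}(q_{12})=\operatorname{Tr}\mathsf C_1\mathsf C_2+\boldsymbol m_1^{\top}\mathsf C_2\boldsymbol m_1+\boldsymbol m_2^{\top}\mathsf C_1\boldsymbol m_2 .
$$
Taking equal fields and using Lemma 5, we see that $\operatorname{Tr}\mathsf C_a^2$ and $\boldsymbol m_a^{\top}\mathsf C_a\boldsymbol m_a$ are $\mathcal O(N)$. Lemma 5 also gives $|\boldsymbol m_a|^2/N=\bar q(\mu_a)+\mathcal O(N^{-1/2})$.

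By (S8), $|\partial_\mu\boldsymbol m|^2=L=\mathcal O(N)$. With $\delta=|\mu_1-\mu_2|$, it follows that $|\boldsymbol m_1-\boldsymbol m_2|^2=\mathcal O(N\delta^2)$. So the displayed quantity is $\mathcal O(N+N^{3/2}\delta^2)$. Computing $\boldsymbol m_1\cdot\boldsymbol m_2$ by polarization, we obtain
$$
\Big\langle\Big(q_{12}-\frac{\bar q(\mu_1)+\bar q(\mu_2)}2\Big)^2\Big\rangle_{\mu_1,\mu_2}=\mathcal O\big(N^{-1}+\delta^4\big).
$$
The grid argument makes this uniform in $(c,\mu_1,\mu_2)$, at the cost of a factor $N^\varepsilon$.

Now draw $\mu_1,\mu_2$ independently from $\Pi$. In both cases, in probability,
$$
\mu_a-\mu_c=c_*(M_a-M_c)+O(N^{-1/2})=O(N^{-1/6}).
$$
Since $d\bar q/d\mu=\kappa/c$, Taylor's formula proves the claim, with error $O(N^{-1/3+\varepsilon})$. ∎

*Proof of Theorem 4.* At the critical point, (2) gives
$$
\log Z_N=NA+\Xi(\mu_c)+\log\int e^{N^{1/3}V_N(y)}dy+O(\log N).
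$$
After division by $N^{1/3}$, the logarithm of the integral converges in law to
$$
\max_y\,(Gy-by^4/4)=\tfrac34b^{-1/3}|G|^{4/3}.
$$
By (S13), it is bounded in modulus by $C(1+S_N^{4/3})$, so the means converge. Since $\mathbb E\Xi=O(1)$, the critical case follows.

Near a non-degenerate maximizer $\mu_0$, substitute $\mu=\mu_0+x/\sqrt N$. A small fixed neighbourhood of $\mu_0$ contributes $\exp(NA+\Xi(\mu_0)+R_N)$ to $Z_N$. Here $|R_N|\le C(1+S_N^2)$ and, in probability,
$$
R_N=-\frac12\log\big(1-cP''(\mu_0)\big)+\frac{c\,\Xi'(\mu_0)^2}{2N\big(1-cP''(\mu_0)\big)}+o(1).
$$
If the maximizer is unique, the same holds for the whole integral. Both $\mathbb ER_N$ and $\mathbb E\Xi(\mu_0)$ converge, and hence so does $N(A_N-A)$.

At coexistence, split the integral between the maximizers $\mu_-<\mu_+$ and apply the same bounds to each part. With $Y=\Xi(\mu_+)-\Xi(\mu_-)=\mathcal O(\sqrt N)$, we obtain
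$$
N(A_N-A)=\mathbb E\max_\pm\Xi(\mu_\pm)+O(1)=\tfrac12\mathbb E|Y|+O(1).
$$
Since $P'(\mu_+)>P'(\mu_-)>0$, (S12) gives $\mathbb E[gY]\ge\sqrt N/C$. On the other hand, for any $R>0$,
$$
\mathbb E[gY]\le R\,\mathbb E|Y|+\|g\mathbf 1_{|g|>R}\|_2\,\|Y\|_2 .
$$
A large fixed $R$ shows that $\mathbb E|Y|$ has exact order $\sqrt N$. ∎

## References

1. D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. **35**, 1792 (1975).
2. F. Guerra, Commun. Math. Phys. **233**, 1 (2003).
3. M. Talagrand, Ann. Math. **163**, 221 (2006); *Mean Field Models for Spin Glasses*, Vols. I–II (Springer, 2011), Chaps. 1 and 13.
4. P. Lopatto, arXiv:2604.11921.
5. S. Kusuoka and S. Nakajima, arXiv:2608.23413.
6. L. Albanese and A. Alessandrelli, *Boolean SK model*, arXiv:2409.08693.
7. D. Panchenko, Rev. Math. Phys. **17**, 793 (2005).
8. H.-B. Chen, arXiv:2303.16284. The correction and its removal go back to work of Mourrat; see J.-C. Mourrat and D. Panchenko, Electron. J. Probab. **25** (2020).
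9. V. Erba, F. Krzakala, R. Pérez Ortiz and L. Zdeborová, J. Stat. Mech. (2024) 013403.
10. F. M. Russo, Phys. Lett. A **239**, 17 (1998); arXiv:cond-mat/9711013.
11. B. Simon and R. B. Griffiths, Commun. Math. Phys. **33**, 145 (1973); R. S. Ellis and C. M. Newman, Z. Wahrsch. Verw. Gebiete **44**, 117 (1978).
12. J. M. G. Amaro de Matos and J. F. Perez, J. Stat. Phys. **62**, 587 (1991).
13. S. Franz and G. Parisi, J. Stat. Mech. (2013) P11012.
14. F. Pázmándi, R. T. Scalettar and G. T. Zimányi, Phys. Rev. Lett. **79**, 5130 (1997); S. Wiseman and E. Domany, Phys. Rev. Lett. **81**, 22 (1998).
15. W.-K. Chen, Ann. Inst. H. Poincaré Probab. Stat. **50**, 63 (2014); P. S. Dey and T. Kang, arXiv:2608.25362.
16. G. Pólya, J. Reine Angew. Math. **158**, 6 (1927).
17. M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001), Sec. 5.1.
18. R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. **11**, 790 (1970); R. S. Ellis, J. L. Monroe and C. M. Newman, Commun. Math. Phys. **46**, 167 (1976).
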